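# The limits of cost vectors for segmenting switching distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Freund and Ron for learning switching distributions gives each estimated distribution a cost vector, and segments the sequence by minimizing the total cost. For two distributions this works whenever the $L_1$ error of the estimates is below a constant fraction of their $L_1$ separation $\Delta$. We show that no choice of cost vectors extends this guarantee to $N$ distributions. Suppose that the alphabet size $D$ and $1/\Delta$ are polynomially related and lie between $(\ln N)^5$ and $N$. Then the largest error that cost vectors can tolerate in the worst case is
$$\Theta\left(\Delta/\sqrt{\ln N\,\ln D}\right).$$
The lower bound is an explicit example and applies to all costs, including the likelihood cost. Matching cost vectors can be computed in polynomial time. When $N\ge D^{D/4}$ and $\Delta\le 1/(3D)$, the answer is $\Theta(\Delta/\sqrt D)$, and the quadratic costs of Freund and Ron are optimal up to a constant.

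## 1 Introduction

A common way to fit a hidden Markov model is to alternate between segmenting the sequence and re-estimating the output distributions. Segmentation can be done by dynamic programming because its objective is a sum with one term per symbol. Freund and Ron [4] analyzed this scheme for sources that switch infrequently among $N$ distributions over $D$ letters. They observed that the terms of the sum need not be log-likelihoods, and designed their own.

For $N=2$, their costs give a basin of attraction whose $L_1$ radius is a constant fraction of the separation $\Delta$. For larger $N$, they point out that $N$ cost vectors must meet the requirements of all $\binom N2$ pairs at once. There they use quadratic costs and work in $L_2$, which in $L_1$ guarantees only a radius of order $\Delta/\sqrt D$. They ask for lower bounds, and whether the likelihood cost would do better.

We ask how large the radius can be made by *any* cost vectors. In the range stated in the abstract, the answer is of order $\Delta/\sqrt{\ln N\ln D}$. The dependence on the alphabet can therefore be improved exponentially, but a constant fraction of $\Delta$ is out of reach. In our example, one iteration of the algorithm can multiply the error by a factor of order $\sqrt{\ln N\ln D}$, whichever costs are used.

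This limitation belongs to additive costs, and we claim no lower bound for other algorithms. The estimate nearest in $L_1$ is the correct one whenever the error is below $\Delta/2$. Minimum distance methods likewise select among $N$ hypotheses with a constant loss [3, 8, 11], but they do not minimize a sum of per-symbol costs. Huber's robust test [7] is additive, but treats two hypotheses. Separation by cost vectors is the same as separation by a power diagram, which can be tested by linear programming (see [2]). We know of no published determination of the worst-case radius.

Our proofs are related to work on the $L_1$ length of electrical flows. The logarithmic length of these flows on the two-dimensional torus, discussed in [9, 10], is one ingredient of our example. Schild, Rao and Srivastava [10] bounded the average length in an $N$-vertex graph by $O(\log^2N)$, and Gurel-Gurevich, Nachmias and Sachdeva [5] improved this to $O(\log N)$. Controlling the gradient of a random walk's distribution by entropy increments appears in [1], and we recall its application to flows from [5]. Our positive result uses this idea on directed graphs. It adds a second entropy, that of the letter, which makes the bound depend on $D$.

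Section 2 defines the problem, and Section 3 describes the construction common to our examples. Section 4 states the results, and Section 5 collects inequalities. Sections 6 and 7 prove the lower bounds, and Section 8 gives the matching cost vectors.

## 2 Description of the Problem

A target consists of distributions $p_1,\dots,p_N$ over $D$ letters and a labeling $\eta(1),\dots,\eta(M)$ with at most $K$ runs. The symbols of $S=\sigma_1\dots\sigma_M$ are independent, with $\sigma_k$ drawn from $p_{\eta(k)}$. As in [4], a hypothesis $(\tilde\eta,\{\tilde p_j\})$ has error
$$err_1=\frac1M\sum_{k=1}^M\|p_{\eta(k)}-\tilde p_{\tilde\eta(k)}\|_1 .$$

The algorithm holds estimates $q_1,\dots,q_N$, which are probability vectors. It chooses cost vectors $c_1,\dots,c_N\in\mathbb R^D$, each of which may depend on all the estimates. It then finds a *minimum cost segmentation*: a labeling $\tilde\eta$ with at most $K$ runs that minimizes $\sum_k c_{\tilde\eta(k)}(\sigma_k)$. If several labels have the same cost on every letter of $S$, only the first of them is used.

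The analysis in [4] requires the correct label to have the smallest expected cost. Accordingly, we say that the cost vectors **tolerate** $\rho$ if
$$p\cdot c_i<p\cdot c_j$$
for all $i\ne j$ and all probability vectors $p$ with $\|p-q_i\|_1\le\rho$.

The estimates are **$\Delta$-separated** if $\|q_i-q_j\|_1\ge\Delta$ for all $i\neq j$, where $0<\Delta\le2$. Let $\rho^*(N,D,\Delta)$ be the supremum of those $\rho$ for which every $\Delta$-separated family of at most $N$ estimates over $D$ letters has cost vectors that tolerate $\rho$.

## 3 The general construction

Our estimates are indexed by a finite abelian group $\Gamma$ with a list of nonzero elements $v_a$. For a function $g$ on $\Gamma$, put
$$\nabla_ag(y)=g(y+v_a)-g(y),\qquad \nabla_a^*g(y)=g(y-v_a)-g(y).$$
These operators are adjoint under summation over $\Gamma$. We construct maps $x$ and $f_a$ from $\Gamma$ to the zero-sum vectors in $\mathbb R^{D_0}$, where $D_0\le D$, such that
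$$\sum_a\nabla_a^*\nabla_a x=\sum_a\nabla_a^*f_a . \tag{1}$$
The estimates are $q_y=\mathbf 1/D_0+\epsilon\,x(y)$, and the other $D-D_0$ letters are unused. We will see that (1) bounds the tolerated error by the size of the vectors $\epsilon f_a(y)$. The task is to keep the $f_a$ short while placing all the points $x(y)$ far apart. The group is built from Figure 1.

> 1. Let $t$ be a power of 4 (possibly 1), and let $s=\sqrt t$. Let $H$ be a $t\times t$ Hadamard matrix, so that its entries are $\pm1$ and $HH^{\mathsf T}=tI$.
> 2. Set $U=\begin{pmatrix}0&H\\-H^{\mathsf T}&0\end{pmatrix}$ and $V=sI+U$.
> 3. For a multiple $n$ of $2t$, let $\Lambda_n$ be the subgroup of $\mathbb Z_n^{2t}$ generated by the columns of $V$.

Figure 1: The group used in the examples.

We have $U^{\mathsf T}=-U$, $U^{\mathsf T}U=tI$ and $V^{\mathsf T}V=VV^{\mathsf T}=2tI$. Each row and column of $V$ contains the diagonal entry $s$, another $t$ entries equal to $\pm1$, and zeros.

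A generator thus makes one step of length $s$ and $s^2$ steps of length one. The left side of (1) is a second difference, in which the long step counts as much as all the short steps together. This lets us place $f_a$ on the long step alone. In $L_1$, however, the short steps weigh $s$ times more than the long one. Section 6 uses this factor $s$. Section 7 gains a further factor $\ln n$ by replacing each coordinate with a two-dimensional torus.

## 4 Summary of Results

**Theorem 1 (Main lower bound).** *There are absolute constants $C$ and $N_0$ such that, if $N\ge N_0$ and $W=\min(N,D,1/\Delta)\ge(\ln N)^5$, then*
$$\rho^*(N,D,\Delta)\le \frac{C\Delta}{\sqrt{\ln N\,\ln W}} .$$

The failure carries over to the hypothesis produced by the iteration.

**Theorem 2 (Failure of one iteration).** *Under the assumptions of Theorem 1, there is a $\Delta$-separated family of $N'\le N$ estimates with the following property. For every choice of cost vectors there are target distributions with*
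$$\|p_i-q_i\|_1\le C\Delta/\sqrt{\ln N\ln W}\quad\text{for all }i,$$
*and, for each large $M$, a target labeling with $K=N'$ runs in which every distribution covers at least $M/(4N')$ positions. For this target, with probability tending to one as $M\to\infty$, every hypothesis that uses a minimum cost segmentation has $err_1\ge\Delta/4$.*

The positive result needs no relation between the parameters. Write $\|v\|_{\rm o}=(\max_\sigma v(\sigma)-\min_\sigma v(\sigma))/2$.

**Theorem 3 (Matching cost vectors).** *Let $N,D\ge2$ and*
$$r=\frac{\Delta}{150\sqrt{\ln N\,\ln(4D/\Delta)}} .$$
*Every $\Delta$-separated family of at most $N$ estimates has cost vectors such that*
$$q_i\cdot(c_j-c_i)\ge\|c_j-c_i\|_{\rm o}^2+r^2\qquad(i\ne j). \tag{2}$$
*They tolerate $r$, and for rational input they can be found in polynomial time.*

*If the estimates are fixed before $S$ is drawn and $\|p_i-q_i\|_1\le r$ for all $i$, then with probability at least $1-\delta$ a minimum cost segmentation mislabels at most $2(K\ln(NM)+\ln(1/\delta))/r^2$ positions.*

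Suppose that $D$ and $1/\Delta$ lie in $[(\ln N)^5,N]$, and that each is at most a fixed power of the other. Theorems 1 and 3 then give
$$\rho^*(N,D,\Delta)=\Theta\left(\Delta/\sqrt{\ln N\ln D}\right),$$
with constants depending only on that power. For $D=1/\Delta=N$ this is $\Theta(\Delta/\ln N)$.

**Theorem 4 (Small alphabets).** *If $D\ge8$, $N\ge D^{D/4}$ and $\Delta\le1/(3D)$, then*
$$\frac{\Delta}{2\sqrt D}\le\rho^*(N,D,\Delta)\le\frac{46\,\Delta}{\sqrt D}.$$
*The first inequality is achieved by the quadratic costs of [4].*

## 5 Useful Inequalities

The first two lemmas are classical. We also use $\sin z\ge 2z/\pi$ on $[0,\pi/2]$, and the fact that there are at most $(NM)^K$ labelings with at most $K$ runs.

**Lemma 5 (Hoeffding [6]).** *If $Z$ takes values in an interval of length $2\ell$, then $\mathbb Ee^{-\theta Z}\le\exp(-\theta\,\mathbb EZ+\theta^2\ell^2/2)$ for all real $\theta$.*

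**Lemma 6 (Sine sums).** *For all $J$ and $z$, $\left|\sum_{j=1}^J\sin(jz)/j\right|\le\pi+1$.*

**Proof:** We may take $0<z\le\pi$. Each term is at most $z$ in absolute value, so the terms with $j\le\pi/z$ contribute at most $\pi$. A sum of $\sin(jz)$ over consecutive $j$ is at most $1/\sin(z/2)\le\pi/z$ in absolute value. Summation by parts therefore bounds the remaining terms by 1. ■

**Lemma 7 (Minimum distance).** *Every nonzero element of $\Lambda_n$, written with entries in $[-n/2,n/2]$, has $L_1$ norm at least $t/2$.*

**Proof:** Since $n\mathbb Z^{2t}\subseteq VV^{\mathsf T}\mathbb Z^{2t}\subseteq V\mathbb Z^{2t}$, the element equals $y=Vz$ for a nonzero integer vector $z$. Suppose that $\|y\|_1<t/2$.

We have $2tz=sy-Uy$ and $\|Uy\|_\infty\le\|y\|_1$. Hence $s|y_l|\ge\frac32t|z_l|$ whenever $z_l\ne0$. Summing gives $s\|z\|_1\le\frac23\|y\|_1<t/3$.

On the other hand, because $z$ is integral,
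$$t\|z\|_1\le t\|z\|_2^2=\|Uz\|_2^2\le\|Uz\|_1\|Uz\|_\infty\le\|Uz\|_1\|z\|_1 .$$
Thus $\|Uz\|_1\ge t$. It follows that $\|y\|_1\ge t-s\|z\|_1>2t/3$, a contradiction. ■

## 6 The Case of a Small Alphabet

We first show how equation (1) rules out cost vectors.

**Lemma 8 (Obstruction).** *Suppose that (1) holds and that $\|f_a(y)\|_1\le\beta$ for all $a,y$. Suppose also that the $q_y$, and all the vectors*
$$p=q_y+\epsilon f_a(y)/2,\qquad p'=q_{y+v_a}-\epsilon f_a(y)/2,$$
*are probability vectors. Then no cost vectors tolerate $\epsilon\beta/2$.*

**Proof:** Suppose that the cost vectors $c(y)$, $y\in\Gamma$, do. Then $p\cdot\nabla_ac(y)>0>p'\cdot\nabla_ac(y)$. Subtracting,
$$(\nabla_ax(y)-f_a(y))\cdot\nabla_ac(y)<0\quad\text{for all }a,y.$$
The sum of these quantities is $\sum_yc(y)\cdot\sum_a\nabla_a^*(\nabla_ax-f_a)(y)$, which is zero by (1). ■

**Proof of Theorem 4:** The quadratic costs of [4] are $c_j(\sigma)=1+\|q_j\|_2^2-2q_j(\sigma)$. They satisfy $p\cdot c_j=1-\|p\|_2^2+\|p-q_j\|_2^2$. Since $\|q_i-q_j\|_2\ge\Delta/\sqrt D$ and $\|p-q_i\|_2\le\|p-q_i\|_1$, they tolerate every $\rho<\Delta/(2\sqrt D)$.

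For the other inequality, let $t$ be the largest power of 4 with $D_0=8t\le D$. Take $\Gamma=\Lambda_{2t}$, with the columns of $V$ as the elements $v_l$. Then $|\Gamma|\le(2t)^{2t}\le D^{D/4}$. Put $\omega=\pi/t$, and let $x(y)$ consist of the $2t$ blocks
$$(\cos\omega y_l,\ \sin\omega y_l,\ -\cos\omega y_l,\ -\sin\omega y_l).$$
If $y\neq y'$ and $b=y'-y$ is written with entries in $[-t,t]$, Lemma 7 gives
$$\|x(y)-x(y')\|_1\ge2\sum_l|e^{i\omega b_l}-1|\ge\frac4t\sum_l|b_l|\ge2 .$$

On block $l$, the operator $\nabla_l^*\nabla_l$ multiplies $x$ by $\mu_0=4\sin^2(s\omega/2)\ge4/t$. The sum over all the generators multiplies it by
$$\mu=\mu_0+4t\sin^2(\omega/2)\le\mu_0+\pi^2/t<3.5\mu_0 .$$
Let $f_l(y)$ equal $(\mu/\mu_0)\nabla_lx(y)$ on block $l$, and zero elsewhere. Then (1) holds, and
$$\|f_l(y)\|_1\le3.5\cdot2\sqrt2\cdot s\omega<32/s .$$

Take $\epsilon=\Delta/2$, so that the estimates are $\Delta$-separated. The entries of $x$ and $f_l$ are at most 1 and 7 in absolute value. Since $\Delta\le1/(3D)$, the vectors in Lemma 8 are nonnegative. Hence no cost vectors tolerate $8\Delta/s$. Finally, $t>D/32$ gives $8\Delta/s\le46\Delta/\sqrt D$. ■

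## 7 A General Alphabet

Throughout this section $n$ is a power of 2 with $n\ge\max(t^2,2^{13})$. In particular $2t$ divides $n$, and $s\le n^{1/4}$. Put $\omega=2\pi/n$, and let $e_1,e_2$ be the unit vectors of $\mathbb Z_n^2$.

On functions on $\mathbb Z_n^2$, define
$$\mathcal Lg(w)=\sum_{\alpha=1}^2\sum_\pm\Big[\big(g(w)-g(w\pm se_\alpha)\big)+s^2\big(g(w)-g(w\pm e_\alpha)\big)\Big].$$
The character $e^{i\omega\xi\cdot w}$ is an eigenfunction, with eigenvalue
$$\mu(\xi)=\sum_{\alpha=1}^2\left[4\sin^2\frac{s\omega\xi_\alpha}2+4s^2\sin^2\frac{\omega\xi_\alpha}2\right]\le2s^2\omega^2\|\xi\|_2^2 . \tag{3}$$
This is positive for $\xi\ne0$ and even in each coordinate. The real function
$$G(w)=\frac1{n^2}\sum_{\xi\ne0}\frac{e^{i\omega\xi\cdot w}}{\mu(\xi)}$$
therefore satisfies $\mathcal LG(w)=\mathbb 1[w=0]-n^{-2}$. The example is given in Figure 2.

> 1. Let $\Gamma=\Lambda_n\times\Lambda_n$. Write its elements as $y=(y_1,\dots,y_{2t})$ with $y_l\in\mathbb Z_n^2$.
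> 2. For $l\le2t$ and $\alpha\in\{1,2\}$, let $v_{l,\alpha}$ have $k$th component $V_{kl}\,e_\alpha$.
> 3. The letters are the $D_0=4tn^2$ triples $(l,\alpha,z)$ with $z\in\mathbb Z_n^2$.
> 4. Set $X_w(\alpha,z)=G(w-z-se_\alpha)-G(w-z)$ and $x(y)(l,\alpha,z)=X_{y_l}(\alpha,z)$.
> 5. Let $f_{l,\alpha}(y)$ be the unit vector of the letter $(l,\alpha,y_l)$, minus $\mathbf 1/D_0$.

Figure 2: The example for a general alphabet.

We first check that this fits the scheme of Section 3.

**Lemma 9 (The flow equation).** *The vectors $x(y)$ and $f_a(y)$ have sum zero and satisfy (1). Moreover, $\|f_a(y)\|_1=2(1-1/D_0)$ and $\|x(y)\|_\infty\le1$.*

**Proof:** The claims about the sums and about $\|f_a\|_1$ are immediate.

Coordinate $(l,\alpha,z)$ of $x$ depends only on $y_l$. By the form of row $l$ of $V$, the operator $\sum_a\nabla_a^*\nabla_a$ acts on functions of $y_l$ as $\mathcal L$. In this coordinate, the left side of (1) is therefore
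$$\mathbb 1[y_l=z+se_\alpha]-\mathbb 1[y_l=z].$$
On the right side only $f_{l,\alpha}$ is nonconstant in this coordinate, and $\nabla^*_{l,\alpha}f_{l,\alpha}$ gives the same expression.

For the last claim, write frequencies with $\|\xi\|_\infty\le n/2$. We have $|e^{-i\omega s\xi_\alpha}-1|\le\mu(\xi)^{1/2}$ and $\mu(\xi)^{1/2}\ge4s\|\xi\|_\infty/n$. At most $8j$ frequencies have $\|\xi\|_\infty=j$. Thus
$$|X_w(\alpha,z)|\le\frac1{n^2}\sum_{j=1}^{n/2}8j\cdot\frac n{4sj}=\frac1s\le1 .\qquad■$$

Next we bound distances within one block. This is where the logarithm appears.

**Lemma 10 (Distance within a block).** *Let $w,b\in\mathbb Z_n^2$. Write $b$ with entries in $[-n/2,n/2]$, and let $h=\|b\|_\infty$. Then*
$$\|X_w-X_{w+b}\|_1\ge\frac hs\max\left(\frac15,\ \frac1{250}\ln\frac n{3\max(s,h)}\right).$$

**Proof:** By translation and symmetry we may assume $w=0$ and $b_2=h>0$. If $\theta$ is a combination of nonconstant characters that share the eigenvalue $\mu$, then for every $u\in\mathbb Z_n^2$,
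$$\sum_zX_u(\alpha,z)\theta(z)=\frac{\theta(u-se_\alpha)-\theta(u)}{\mu}. \tag{4}$$

For the first bound, take $\alpha=2$ and $\theta(z)=\cos\big(\omega(z_2-(h-s)/2)\big)$. Since $|\theta|\le1$, equations (3) and (4) give
$$\|X_0-X_b\|_1\ge\frac{4\sin(\omega s/2)\sin(\omega h/2)}{\mu(0,1)}\ge\frac{2h}{\pi^2s}\ge\frac h{5s}.$$

For the second bound, let $J=\lfloor n/(3\max(s,h))\rfloor$. There is nothing to prove if $J=0$. For $\xi\in\{1,\dots,J\}^2$, put
$$\theta_\xi(z)=\sin\left(\omega\xi_1\Big(z_1-\frac{b_1-s}2\Big)\right)\sin\left(\omega\xi_2\Big(z_2-\frac h2\Big)\right).$$
Equation (4) with $\alpha=1$ gives
$$\sum_z(X_0-X_b)(1,z)\,\theta_\xi(z)=\frac{4\sin(\omega\xi_1s/2)\cos(\omega\xi_1b_1/2)\sin(\omega\xi_2h/2)}{\mu(\xi)}.$$
All three angles are at most $\pi/3$ in absolute value. So the cosine is at least $1/2$, and each sine is at least $0.8$ times its angle. By (3), the right side is at least
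$$0.16\,\frac hs\cdot\frac{\xi_1\xi_2}{\|\xi\|_2^2}.$$

The function $\sum_\xi\theta_\xi/(\xi_1\xi_2)$ is a product of two sums of the form in Lemma 6, so it is bounded by $(\pi+1)^2<18$. Testing against it,
$$18\,\|X_0-X_b\|_1\ge0.16\,\frac hs\sum_{\xi}\frac1{\|\xi\|_2^2}\ge0.16\,\frac hs\sum_{j=1}^J\frac j{2j^2}\ge0.08\,\frac hs\ln(J+1).$$
This gives the second bound. ■

The two gains now multiply, and they do so for every pair of points.

**Lemma 11 (Separation).** *For distinct $y,y'\in\Gamma$,*
$$\|x(y)-x(y')\|_1\ge\kappa,\qquad\text{where }\kappa=\frac{s\ln n}{4000}.$$

**Proof:** Let $h_l$ be the value of $h$ in Lemma 10 for $b=y'_l-y_l$. Lemma 7 gives $\sum_lh_l\ge t/2$.

Suppose first that some $h_l>n^{3/4}$. Since $s^2\le\sqrt n$, that block alone contributes at least
$$\frac{n^{3/4}}{5s}\ge\frac{sn^{1/4}}5\ge\frac{s\ln n}{20}.$$

Otherwise $\max(s,h_l)\le n^{3/4}$ for every $l$. Since $n\ge3^8$, each logarithm in Lemma 10 is at least $(\ln n)/8$. The blocks then contribute at least
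$$\frac t2\cdot\frac{\ln n}{2000\,s}=\kappa .\qquad■$$

**Proof of Theorem 1:** Let $n$ be the largest power of 2 not exceeding $\min((W/4)^{2/5},N^{1/4})$. Let $t$ be the largest power of 4 with $n^{4t}\le N$. Then $|\Gamma|\le n^{4t}\le N$, and
$$\frac{\ln N}{16\ln n}<t\le\frac{\ln N}{4\ln n}.$$
Since $(\ln N)^5\le W\le N$, for large $N$ we have
$$n\ge(\ln N)^2/4\ge\max(t^2,2^{13})\qquad\text{and}\qquad\ln n\ge(\ln W)/5 .$$
The construction therefore applies, with
$$D_0=4tn^2\le4n^{5/2}\le W,\qquad\kappa\ge\frac{\sqrt{\ln N\ln W}}{40000}.$$

Take $N_0$ large enough that $\kappa\ge10$, and set $\epsilon=\Delta/\kappa$. Then $\epsilon\le1/(10D_0)$. Define
$$B_y=\{q_y+u:\ u\in\mathbb R^{D_0},\ u\cdot\mathbf 1=0,\ \|u\|_1\le\epsilon\}.$$
By Lemma 9, each $B_y$ consists of positive probability vectors on the $D_0$ letters. By Lemma 11, the $q_y$ are $\Delta$-separated. By Lemmas 8 and 9, no cost vectors tolerate $\epsilon(1-1/D_0)$. The theorem follows with $C=40000$. ■

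Since all these probabilities are positive, the likelihood costs $-\ln q_y(\sigma)$ are among the costs covered. So are all their smoothed or clipped versions.

**Proof of Theorem 2:** Use the same estimates, and restrict the cost vectors to the $D_0$ letters. Call $p$ *generic* if distinct cost vectors have distinct expected costs under $p$. Generic points are dense in each $B_y$. Let $\mathcal C_y$ be the set of cost vectors that are cheapest at some generic point of $B_y$.

Suppose that the sets $\mathcal C_y$ are pairwise disjoint. There are at most $|\Gamma|$ cost vectors, so each $\mathcal C_y$ consists of a single vector $c'_y$. For $y'\ne y$, the affine function $p\mapsto p\cdot(c'_{y'}-c'_y)$ is positive on a dense subset of $B_y$. It is therefore positive on the relative interior of $B_y$. Then the vectors $c'_y$ tolerate $\epsilon(1-1/D_0)$ on these $D_0$ letters, which we have shown to be impossible.

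Hence there are $y\ne y'$ and generic $p_y\in B_y$, $p_{y'}\in B_{y'}$ with the same cheapest cost vector. Choose the other targets to be generic points of their balls. Give $y$ and $y'$ one run of length $\lfloor M/3\rfloor$ each. Divide the remaining positions as evenly as possible into one run for each other label.

Let $\eta^\circ$ assign to each position the label that is cheapest for its true distribution. It has at most $K$ runs. Any other usable label at a position raises the expected cost by at least a positive amount that does not depend on $M$. By Lemma 5, a labeling that differs from $\eta^\circ$ in $k$ positions costs no more than $\eta^\circ$ with probability at most $e^{-gk}$, where $g>0$ does not depend on $M$. A union bound shows that, with probability tending to one, every minimum cost segmentation differs from $\eta^\circ$ in $O(\ln M)$ positions.

Almost all of the two long runs then receive the same label. Whatever distribution is attached to that label, the triangle inequality gives
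$$err_1\ge\left(\tfrac13-o(1)\right)\|p_y-p_{y'}\|_1\ge\left(\tfrac13-o(1)\right)(\Delta-2\epsilon).$$
Since $\epsilon\le\Delta/10$, this exceeds $\Delta/4$ for large $M$. ■

## 8 Matching Cost Vectors

We show that if (2) cannot be met, then the estimates satisfy a directed version of (1). We then bound the distances in any solution of that equation. Sums over $i,j$ range over ordered pairs with $i\neq j$.

**Lemma 12 (Duality).** *Let $r>0$ be arbitrary. If no cost vectors satisfy (2), then there are weights $\lambda_{ij}\ge0$ with sum 1, and zero-sum vectors $u_{ij}$ with $\sum\lambda_{ij}\|u_{ij}\|_1^2\le1$, such that*
$$\sum_{i,j}\lambda_{ij}\,(g(j)-g(i))\,(q_i+2r\,u_{ij})=0 \tag{5}$$
*for every real function $g$ on the labels.*

**Proof:** The left side of (2) minus its right side is a concave function of $c=(c_i)$. Consider the arrays that are dominated entrywise by these differences for some $c$. They form a convex set that misses the open positive orthant. A separating hyperplane gives weights $\lambda$ such that, for all $c$,
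$$\sum\lambda_{ij}\,q_i\cdot(c_j-c_i)\le\sum\lambda_{ij}\|c_j-c_i\|_{\rm o}^2+r^2 .$$
Applying this to all real multiples of $c$ gives
$$\left|\sum\lambda_{ij}\,q_i\cdot(c_j-c_i)\right|\le2r\left(\sum\lambda_{ij}\|c_j-c_i\|_{\rm o}^2\right)^{1/2}.$$
The dual of $\|\cdot\|_{\rm o}$ is the $L_1$ norm on zero-sum vectors. By the Hahn–Banach theorem, the linear functional on the left equals $-2r\sum\lambda_{ij}u_{ij}\cdot(c_j-c_i)$, with $u_{ij}$ as stated. Taking $c_i$ to be $g(i)$ times a unit vector gives (5). ■

Summing the coordinates of (5) shows that the weights are balanced:
$$\sum\lambda_{ij}(g(j)-g(i))=0\quad\text{for all }g. \tag{6}$$

Discard the labels that meet no pair of positive weight. Put $\tau=2-\sum\lambda_{ij}\|u_{ij}\|_1^2\in[1,2]$, and define
$$w_{ij}(\sigma)=\frac14\left(\|u_{ij}\|_1|u_{ij}(\sigma)|+\frac\tau D\right),\qquad \pi_i=\sum_{j,\sigma}\big(\lambda_{ij}w_{ij}(\sigma)+\lambda_{ji}w_{ji}(\sigma)\big).$$
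The $\pi_i$ are positive and sum to 1. Also,
$$\sum_\sigma\frac{u_{ij}(\sigma)^2}{w_{ij}(\sigma)}\le4,\qquad\sum_j(\lambda_{ij}+\lambda_{ji})\le4\pi_i . \tag{7}$$

Write $E[g]=\sum_i\pi_ig(i)$. By (6), the operators
$$Ag(i)=\frac1{\pi_i}\sum_j\lambda_{ij}(g(j)-g(i)),\qquad A^*g(j)=\frac1{\pi_j}\sum_i\lambda_{ij}(g(i)-g(j))$$
are adjoint with respect to $E$. Both generate Markov chains with stationary distribution $(\pi_i)$. For $T>0$, the matrices $(I-TA)^{-1}$ and $(I-TA^*)^{-1}$ are therefore stochastic and preserve $E$.

**Lemma 13 (One smoothing step).** *Let $a'=(I-TA^*)^{-1}a$ and $F'=(I-TA^*)^{-1}F$. If $a\ge0$, then*
$$T\sum\lambda_{ij}\left(\sqrt{a'(i)}-\sqrt{a'(j)}\right)^2\le E[a\ln a]-E[a'\ln a'], \tag{8}$$
*and the same holds with $A$ in place of $A^*$. If $a>0$, then*
$$T\sum\lambda_{ij}\,a'(i)\left(\frac{F'(i)}{a'(i)}-\frac{F'(j)}{a'(j)}\right)^2\le E\left[\frac{F^2}a\right]-E\left[\frac{F'^2}{a'}\right]. \tag{9}$$

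**Proof:** Let $\Phi$ be convex and differentiable, with Bregman divergence
$$D_\Phi(z,z')=\Phi(z)-\Phi(z')-\nabla\Phi(z')\cdot(z-z').$$
If $Z=Z'-TA^*Z'$, then convexity and (6) give
$$E[\Phi(Z)]-E[\Phi(Z')]\ge-T\,E[\nabla\Phi(Z')\cdot A^*Z']=T\sum\lambda_{ij}D_\Phi(Z'(i),Z'(j)).$$

For $\Phi(z)=z\ln z$, the divergence is $z\ln(z/z')-z+z'\ge(\sqrt z-\sqrt{z'})^2$. This proves (8) for $a>0$, and the case $a\ge0$ follows by continuity. Transposing $\lambda$ gives the statement for $A$.

For $\Phi(F,a)=F^2/a$, the divergence between $(F_1,a_1)$ and $(F_2,a_2)$ is $a_1(F_1/a_1-F_2/a_2)^2$. This proves (9). ■

We now smooth at the time scales $2,4,8,\dots$. Over all scales, the walk can lose at most $\ln N$ of information about its starting label, and at most $\ln D$ about a letter attached to that label. The bound involves the geometric mean of these two amounts.

**Lemma 14 (Average distance).** *Under the conclusion of Lemma 12, for every integer $J\ge1$,*
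$$\sum\lambda_{ij}\|q_i-q_j\|_1\le16r\sqrt{\ln N}\left(\sqrt J+\sqrt{8\ln D}\right)+2\sqrt{2^{-J}\ln D}.$$

**Proof:** For a function $F$ from labels to $\mathbb R^D$, write $F^\sigma$ for its coordinates and
$$[F]=\sum\lambda_{ij}\|F(i)-F(j)\|_1 .$$
We must bound $[q]$, where $q(i)=q_i$.

Let $P_m=\prod_{k=1}^m(I-2^kA^*)^{-1}$, with $P_0=I$. Let $\delta_i$ be the indicator of $i$ divided by $\pi_i$, and put $h_m^i=P_m\delta_i$. Define
$$F_m^\sigma=\sum\lambda_{ij}u_{ij}(\sigma)(h_m^j-h_m^i),\qquad a_m^\sigma=\sum\lambda_{ij}w_{ij}(\sigma)(h_m^j+h_m^i).$$
Then $F_m=P_mF_0$ and $a_m=P_ma_0$. By the choice of $\pi$, each $a_0(i)$ is a positive probability vector over the letters. Hence so is each $a_m(i)$.

Equation (5) says that $-A^*q=2rF_0$. It follows that $P_{m-1}q-P_mq=2r\,2^mF_m$, and so
$$[q]\le2r\sum_{m=1}^J2^m[F_m]+[P_Jq]. \tag{10}$$

*The entropy of the label.* Put
$$H_m=\sum\lambda_{ij}E\left[\left(\sqrt{h_m^i}-\sqrt{h_m^j}\right)^2\right],\qquad Q_m=\sum_\sigma E\left[\frac{(F_m^\sigma)^2}{a_m^\sigma}\right].$$
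For a fixed label $y$, the function $i\mapsto h_m^i(y)$ equals $\prod_{k=1}^m(I-2^kA)^{-1}\delta_y$. For this function, the quantity $E[g\ln g]$ starts at $\ln(1/\pi_y)$ and remains nonnegative. Apply (8) with $A$, sum over $m$, and average over $y$. We get
$$\sum_{m\ge1}2^mH_m\le\sum_y\pi_y\ln(1/\pi_y)\le\ln N .$$
Also $H_0=2$.

Factor $h_m^j-h_m^i$ as a difference of squares. The Cauchy–Schwarz inequality then gives, pointwise,
$$(F_m^\sigma)^2\le2a_m^\sigma\sum\lambda_{ij}\frac{u_{ij}(\sigma)^2}{w_{ij}(\sigma)}\left(\sqrt{h_m^j}-\sqrt{h_m^i}\right)^2 .$$
By (7), $Q_m\le8H_m$. Since $N\ge2$,
$$\sum_{m=1}^J2^mQ_{m-1}\le16(2+\ln N)\le64\ln N . \tag{11}$$

*The entropy of the letter.* Put
$$Y_m=\sum_\sigma\sum\lambda_{ij}\left(\sqrt{a_m^\sigma(i)}-\sqrt{a_m^\sigma(j)}\right)^2 .$$
The quantity $\sum_\sigma E[a_m^\sigma\ln a_m^\sigma]$ lies in $[-\ln D,0]$. Summing (8) over the letters and over $m$ gives
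$$\sum_{m=1}^J2^mY_m\le\ln D . \tag{12}$$

*Combining the two.* Fix $m\ge1$ and $\sigma$. Abbreviate $b_i=\sqrt{a_m^\sigma(i)}$ and $\phi_i=F_m^\sigma(i)/a_m^\sigma(i)$. Then
$$F_m^\sigma(i)-F_m^\sigma(j)=b_j\cdot b_i(\phi_i-\phi_j)+(b_i\phi_i+b_j\phi_j)(b_i-b_j).$$
We sum absolute values over $\sigma$ and over pairs with weights $\lambda_{ij}$, and apply Cauchy–Schwarz to each product. The four weighted sums of squares are as follows.

- For $b_j$, the sum is 1.
- For $b_i(\phi_i-\phi_j)$, it is at most $2^{-m}Q_{m-1}$, by (9).
- For $b_i\phi_i+b_j\phi_j$, it is at most $8Q_m$ by (7), and $Q_m\le Q_{m-1}$ by (9).
- For $b_i-b_j$, it is $Y_m$.

Consequently,
$$2^m[F_m]\le\sqrt{2^mQ_{m-1}}\left(1+\sqrt{8\cdot2^mY_m}\right).$$
Cauchy–Schwarz over $m$, together with (11) and (12), gives
$$\sum_{m=1}^J2^m[F_m]\le8\sqrt{\ln N}\left(\sqrt J+\sqrt{8\ln D}\right).$$

*The remainder.* The values of $P_{J-1}q$ and $P_Jq$ are probability vectors. For such vectors, $\|p-p'\|_1\le2\|\sqrt p-\sqrt{p'}\|_2$. Applying (8) to each coordinate at step $J$, and then Jensen's inequality, gives $[P_Jq]\le2\sqrt{2^{-J}\ln D}$. Substituting the last two bounds into (10) proves the lemma. ■

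**Proof of Theorem 3:** Let $\ell=\ln(4D/\Delta)$ and $J=\lceil\log_2(16\ln D/\Delta^2)\rceil$. Then $1\le J\le3\ell$ and $\ln D\le\ell$, and the last term in Lemma 14 is at most $\Delta/2$.

If (2) has no solution with some value $r_0$ in place of $r$, then Lemmas 12 and 14 give
$$\Delta\le32(\sqrt3+\sqrt8)\,r_0\sqrt{\ell\ln N}<146\,r_0\sqrt{\ell\ln N}.$$
Hence (2) is solvable for $r_0=\Delta/(147\sqrt{\ell\ln N})$. For the stated $r$, it is solvable with slack at least $r^2/25$.

The constraints are convex, and we may normalize $c_1=0$. Adding the constraints for $(i,j)$ and $(j,i)$ shows that $\|c_j-c_i\|_{\rm o}\le1$. Together with $q_j\cdot c_j\le0\le q_1\cdot c_j$, this places all entries in $[-2,2]$. Given this bound and the slack, the ellipsoid method finds a solution in polynomial time.

Now let $\|p-q_i\|_1\le r$ and $v=c_j-c_i$ with $j\ne i$. By (2),
$$p\cdot v\ge\|v\|_{\rm o}^2+r^2-r\|v\|_{\rm o}\ge\frac{\|v\|_{\rm o}^2+r^2}2>0 .$$
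So the cost vectors tolerate $r$.

By Lemma 5, a symbol $\sigma$ drawn from $p$ satisfies $\mathbb Ee^{-v(\sigma)}\le e^{-r^2/2}$. By independence and Markov's inequality, a labeling with $k$ mistakes costs no more than the true labeling with probability at most $e^{-kr^2/2}$. A union bound over at most $(NM)^K$ labelings completes the proof. ■

## 9 Open Problems

Our lower bound depends on the smaller of $D$ and $1/\Delta$, and our positive result on the larger. We do not know the order of $\rho^*$ in general when the two are far apart. The case of constant $\Delta$ and a very large alphabet is of particular interest.

For $D$ between about $\ln N/\ln\ln N$ and $(\ln N)^5$, with $D^{-O(1)}\le\Delta\le1/(3D)$, Theorem 3 and Theorem 4 applied to a sub-alphabet leave a gap of a factor $O(\ln\ln N)$.

Theorem 2 concerns one iteration from given estimates. It would be interesting to find an example in which the error persists through all later iterations, for every rule that chooses the cost vectors.

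## References

[1] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

[2] S. Borgwardt. On soft power diagrams. arXiv:1307.3949, 2013.

[3] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[4] Y. Freund and D. Ron. Learning to model sequences generated by switching distributions. In *Proceedings of COLT*, 1995.

[5] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36:1753–1758, 1965.

[8] S. Kale, A. Shaeiri and K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

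[9] G. Lawler and H. Narayanan. Mixing times and $\ell_p$ bounds for oblivious routing. In *Proceedings of ANALCO*, pages 66–74, 2009.

[10] A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. In *Proceedings of SODA*, 2018. arXiv:1708.01632.

[11] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.
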